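# The Stability Margin of Selective Scans with Channel-Wise Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective scan with a fixed Hurwitz matrix is stable when all coordinates share one step size (Cao et al., 2026). We determine how far this guarantee extends when each coordinate has its own. Write the state matrix as $A=S-I$, and let $\rho$ be the ratio of the largest to the smallest step. In every dimension, the scan is exponentially stable if $\|S\|<1/(\frac2\pi\ln\rho+4)$. This is asymptotically sharp, including the constant: an explicit skew-symmetric coupling of norm $(\frac\pi2+o(1))/\ln\rho$ makes sensitivity grow exponentially in sequence length. Common quadratic Lyapunov functions reach only $(2+o(1))/\sqrt\rho$ in the worst case. With $n$ coordinates and unrestricted positive steps, the margin is $\Theta(1/\log n)$. For couplings of norm at most $\varepsilon\le c/\log(2n)$, the worst-case input-to-state gain is then $\sqrt n\,e^{\Theta(\varepsilon^2n)}$ up to constant factors.

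## 1. Introduction

Selective state space models (SSMs) process long sequences in linear time by letting each token decide how far a linear system advances. In Mamba (Gu & Dao, 2024), every channel makes this decision separately, so one channel can hold its content while another is overwritten.

Input-dependent transitions can destroy stability. Cao et al. (2026) showed that this does not happen for transitions $e^{\Delta_tA}$ with a fixed Hurwitz matrix $A$ and a scalar step $\Delta_t$. Such a scan samples a time-invariant system, and its sensitivity grows at most linearly in sequence length. For other transitions they use a common quadratic Lyapunov function (CQLF).

Their sampling argument applies channel by channel when $A$ does not couple the channels, as in standard Mamba. Once $A$ does couple them, there is no common clock. Does the guarantee survive? How much coupling can it tolerate? Does the CQLF test find the boundary?

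We answer these questions for a single layer with $A=S-I$, measuring the coupling $S$ in spectral norm:

- **A counterexample.** With step ratio $\rho$, a coupling of norm $(\frac\pi2+o(1))/\ln\rho$ can cause exponential growth, although $\|e^{tA}\|=e^{-t}$ and every individual transition is stable.
- **A matching certificate.** Every coupling of norm below $1/(\frac2\pi\ln\rho+4)$ gives exponential stability, with explicit constants that do not depend on the dimension.
- **Unrestricted steps.** With $n$ coordinates and no bound on $\rho$, stability persists up to coupling of order $1/\log n$. Within the stable range, the gain can be as large as $\exp(\Omega(n/\log^2n))$.

Thus, uniformly over dimensions and couplings of norm $\varepsilon\to0$, the largest safe step ratio is $\exp((\frac\pi2+o(1))/\varepsilon)$. Quadratic Lyapunov functions guarantee only $(4+o(1))/\varepsilon^2$.

## 2. Related Work

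### 2.1. Stability of Selective State Space Models

The closest work is Cao et al. (2026). They allow an elementwise gate when estimating Lipschitz constants, but their Theorem 3.3 uses a scalar step, so our counterexample does not contradict it. Zubić & Scaramuzza (2026) obtain input-to-state stability from quadratic functions common to all selection schedules. Humphries & Midgley (2026) prove a length-independent perturbation bound by comparing steps on a logarithmic scale. We use the same comparison in Corollary 4.3.

### 2.2. Asynchronous and Switched Systems

Channel-wise steps include coordinate relaxation in arbitrary order as a limit. The classical condition of Chazan & Miranker (1969), which also tolerates delays, is that the entrywise absolute value of $S$ have spectral radius below one. In terms of the spectral norm, it guarantees stability only for $\|S\|<n^{-1/2}$.

Logarithmic losses from triangular truncation (Kwapień & Pełczyński, 1970) are familiar in Gauss–Seidel analysis (Oswald, 1994), and our counterexample uses that mechanism. To our knowledge, the converse is new: no schedule, however long, loses more than a logarithm.

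Meshulam (1996) proved by induction on dimension that arbitrary projections onto finitely many affine subspaces have bounded orbits; see also Bauschke & Tung (2025). Theorem 4.1 is a quantitative analogue that does not require symmetry.

### 2.3. Norms Adapted to Time Changes

The action of changes of variable on the Sobolev space $H^{1/2}$ is classical (Nag & Sullivan, 1995). We use this norm as a noncausal multiplier in the sense of Megretski & Rantzer (1997).

For unrestricted steps we use the interpolation norm between bounded variation and bounded functions studied by Pisier & Xu (1987). Lemma C.1 is a form of the known fact that this space is logarithmically close to Hilbert space (see also Pisier, 2016). We claim no novelty for that lemma, and prove it for completeness.

## 3. Main Results

### 3.1. Problem Setup

Let $w_t=B(u_t)u_t$, and let $\Delta_t=\operatorname{diag}(\Delta_1(u_t),\dots,\Delta_n(u_t))$ have positive diagonal entries. We study

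$$h_{t+1}=e^{\Delta_tA}h_t+\int_0^1e^{(1-s)\Delta_tA}\,ds\;\Delta_tw_t,\qquad y_t=C(u_t)h_t+D(u_t)u_t.\tag{1}$$

For scalar $\Delta_t$, this is the zero-order-hold scan of Cao et al. For diagonal $A$, it is the zero-order-hold scan of Mamba. Vector norms are Euclidean and matrix norms are spectral.

**Lemma 3.1** (Sampling with several clocks). *Set $\Delta(s)=\Delta_t$ and $w(s)=w_t$ on $[t,t+1)$. Then $h_t=h(t)$, where*

$$\dot h=\Delta(s)\bigl(Ah+w(s)\bigr),\qquad h(0)=h_0.\tag{2}$$

*Proof.* Integrate (2) over each unit interval. $\square$

Let $\Phi(t,s)$ be the transition matrix of (2). The *gain* $\Gamma$ is the supremum of $\|h(s)\|$ when $h(0)=0$, taken over all times, all admissible piecewise constant schedules $\Delta$, and all piecewise continuous forcings with $\|w(s)\|\le1$.

### 3.2. Assumptions

**Assumption 3.2.** We use the following conditions as indicated.

(A1) **Normalized core:** $A=S-I$.

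(A2) **Bounded step ratio:** all steps lie in $[\Delta_{\min},\rho\Delta_{\min}]$, where $\Delta_{\min}>0$ and $\rho\ge1$.

(A3) **Regular input maps:** on the input ball, $u\mapsto B(u)u$ is bounded by $\bar w$ and is $L_w$-Lipschitz, and each $\ln\Delta_i$ is $\ell$-Lipschitz.

A matrix $A=-\operatorname{diag}(\lambda)+E$ with $\lambda_i>0$ reduces to (A1). Take $S=\operatorname{diag}(\lambda)^{-1}E$, steps $\lambda_i\Delta_i$ and forcing $w_i/\lambda_i$. The ratio $\rho$ then refers to the rescaled steps. Sigmoid and softplus gates with affine arguments satisfy the gate condition in (A3), since both functions dominate their derivatives.

Define

$$\Lambda_\rho:=\frac2\pi\ln\rho+4.$$

### 3.3. Main Theorem

**Theorem 3.3** (Stability + Sharpness).

*(i) Stability. Assume (A1), (A2) and $\theta:=\Lambda_\rho\|S\|<1$. Then, in every dimension and for all $t\ge s$,*

$$\|\Phi(t,s)\|\le\frac3{1-\theta}\exp\Bigl(-\frac{(1-\theta)^2}{5}\Delta_{\min}(t-s)\Bigr),\qquad\Gamma\le\frac{15\rho}{(1-\theta)^3}.$$

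*(ii) Exponential sensitivity. Let $n\ge3$ and $0<\eta\le\frac14$. There is an $n$-state scan satisfying (A1)–(A3), with skew-symmetric $S$, an elementwise sigmoid gate, constant $B$ and $y_t=h_t$, such that*

$$\|S\|\le\frac{\pi(1+4\eta)}{2\ln(n/2)},\qquad\rho=\frac{40n}\eta\ln\frac3\eta.$$

*For every $\delta\in(0,1]$, two input sequences in the unit ball that differ only in their first token, and there by $\delta$, produce from $h_0=0$*

$$\|y_{1+rn}-\tilde y_{1+rn}\|\ge c_{n,\eta}(1+\eta)^r\delta\qquad(r\ge1),$$

*where $c_{n,\eta}>0$.*

*Proof Sketch.* Each coordinate follows the target $z_i=(Sh+w)_i$ according to $\dot h_i=\Delta_i(z_i-h_i)$. We show that the map $z_i\mapsto h_i$ has gain at most $\Lambda_\rho$ in the $H^{1/2}$ seminorm, whatever the clock. This seminorm is Hilbertian, so $S$ has gain at most $\|S\|$, and a small-gain argument yields (i). For (ii), $S$ is a discrete Hilbert transform. The schedule moves a sign change through the coordinates and always updates the one at which the transform peaks. Complete proofs are in Appendices A and B. $\square$

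*Remark 3.4* (Individual transitions give no warning). In (ii), $\|e^{tA}\|=e^{-t}$, so the semigroup constants of Cao et al. are $M=\alpha=1$. Each transition $e^{\Delta A}$ also has spectral radius below one, because $h^\top\Delta^{-1}h$ has derivative $-2\|h\|^2$ along $\dot h=\Delta Ah$.

## 4. General Stability Guarantees and the Limits of Quadratic Verification

### 4.1. Unrestricted Step Sizes

Softplus gates impose no a priori floor on the step. Let $\Gamma^*(n,\varepsilon)$ be the supremum of the gain under (A1), over $n\times n$ matrices with $\|S\|\le\varepsilon$, when all positive steps are admissible.

**Theorem 4.1** (Finite but Exponential Gain). *There is a universal $c>0$ such that, for $0<\varepsilon\le c/\ln(2n)$,*

$$\tfrac14\sqrt n\;2^{\varepsilon^2n/64}\le\Gamma^*(n,\varepsilon)\le6\sqrt n\;2^{800\varepsilon^2n}.$$

*The lower bound already holds for symmetric $S$ and trajectories of (1) with freely chosen steps and forcing.*

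The proof is in Appendix C. With a shared step, the same matrices have gain at most $1/(1-\varepsilon)$.

Define the *stability margin* $\varepsilon^*(n,\rho)$ as the infimum of $\|S\|$ over $n\times n$ matrices for which some steps of ratio at most $\rho$ and some bounded forcing make (1) unbounded from $h_0=0$. The value $\rho=\infty$ allows all positive steps.

**Corollary 4.2** (Stability Margin). *Under (A1), uniformly in $n\ge1$ and $\rho\in[1,\infty]$,*

$$\varepsilon^*(n,\rho)=\Theta\Bigl(\frac1{\ln(2\min\{n,\rho\})}\Bigr).$$

*As $\rho\to\infty$,*

$$\frac2\pi\ln\rho-O(\ln\ln\rho)\le\frac1{\inf_n\varepsilon^*(n,\rho)}\le\frac2\pi\ln\rho+4.$$

*Proof.* Theorems 3.3(i) and 4.1 give $\varepsilon^*\ge\max\{1/\Lambda_\rho,\,c/\ln(2n)\}$.

Conversely, put $n'=\min\{n,\lfloor\rho/400\rfloor\}$. If $n'\ge3$, apply Theorem 3.3(ii) with $\eta=\frac14$ on $n'$ coordinates and leave the others uncoupled. This gives $\varepsilon^*\le\pi/\ln(n'/2)$. The choice $S=I$ gives $\varepsilon^*\le1$, which covers bounded $\min\{n,\rho\}$. For the second display, take $\eta=1/\ln\rho$ and $n=\lfloor\rho/\ln^2\rho\rfloor$. $\square$

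### 4.2. Robustness at All Lengths

**Corollary 4.3.** *Assume (A3), $h_0=0$, and the hypotheses of Theorem 3.3(i) or Theorem 4.1. If $\sup_t\|u_t-\tilde u_t\|\le\delta$, then for every $t$,*

$$\|h_t-\tilde h_t\|\le\Gamma\bigl(L_w+\ell(2\Gamma+1)\bar w\bigr)\delta.$$

*Proof.* The difference $h-\tilde h$ solves (2) with forcing

$$w-\tilde w+(I-\Delta^{-1}\tilde\Delta)(A\tilde h+\tilde w).$$

Since $\|A\|\le2$ and $\|\tilde h\|\le\Gamma\bar w$, this forcing has norm at most $L_w\delta+(e^{\ell\delta}-1)(2\Gamma+1)\bar w$. Divide the segment between the input sequences into $N$ equal parts, add the resulting bounds, and let $N\to\infty$. $\square$

For bounded Lipschitz readouts, the output bound therefore has no term growing with $t$.

### 4.3. What Quadratic Certificates Can Verify

A CQLF for a family of matrices $X$ is a matrix $P\succ0$ with $X^\top PX\preceq\beta P$ throughout the family, for some $\beta<1$.

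**Proposition 4.4** (Quadratic Margin). *Let $\rho>1$, and consider all transitions $e^{\Delta A}$ allowed by (A1) and (A2). If $\|S\|<2\sqrt\rho/(\rho+1)$, then $I$ is a CQLF. For each $\varepsilon>2\sqrt\rho/(\rho-1)$, some $2\times2$ coupling of norm $\varepsilon$ admits no CQLF once $\Delta_{\min}$ is small enough.*

*Proof.* The inequality $(\Delta-\Delta_{\min}I)(\rho\Delta_{\min}I-\Delta)\succeq0$ and the AM–GM inequality give Kantorovich's bound

$$\langle\Delta h,h\rangle\ge\tfrac{2\sqrt\rho}{\rho+1}\|\Delta h\|\|h\|.$$

Under the first hypothesis, $\langle h,\Delta Ah\rangle\le-\bigl(\frac{2\sqrt\rho}{\rho+1}-\|S\|\bigr)\Delta_{\min}\|h\|^2$, which proves the first claim.

For the second, let $S=\varepsilon J$, where $J$ is rotation by $\pi/2$. Conjugation by $J$ fixes $A$ and exchanges the two steps, so it preserves the family. If $P$ were a CQLF, then $P+J^\top PJ=(\operatorname{tr}P)I$ would be one too. But for $\Delta=\Delta_{\min}\operatorname{diag}(1,\rho)$,

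$$\det(\Delta A+A^\top\Delta)=\Delta_{\min}^2\bigl(4\rho-\varepsilon^2(\rho-1)^2\bigr)<0.$$

This symmetric matrix has a positive eigenvalue, so $\|e^{\Delta A}\|>1$ for small $\Delta_{\min}$. $\square$

## 5. Numerical Comparison

Table 1 evaluates the two formulas; no simulations are involved. The quadratic test is better at small ratios, and Theorem 3.3 overtakes it before $\rho=250$. Checking the new condition requires one spectral norm and the range of the gate.

*Table 1. Coupling norms guaranteed by the two methods, rounded.*

| Step ratio $\rho$ | $10^2$ | $10^3$ | $10^4$ | $10^6$ |
|---|---|---|---|---|
| Ceiling on a uniform CQLF guarantee | 0.202 | 0.063 | 0.020 | 0.002 |
| Theorem 3.3(i) | 0.144 | 0.119 | 0.101 | 0.078 |

## 6. Conclusion

The stability guarantee for fixed-$A$ scans extends to channel-wise steps up to a logarithmically small coupling, and in the worst case no further. The dimension-free margin is asymptotic to $\pi/(2\ln\rho)$. Without a bound on the step ratio, a stable scan can still have a gain that is nearly exponential in its dimension. These results concern one layer and the worst coupling of a given norm. We have not determined the leading constant of $\varepsilon^*(n,\infty)$.

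## Impact Statement

This work is theoretical. Its certificates apply to a single recurrent layer and do not certify a complete deployed model.

## A. Proof of Theorem 3.3(i)

Let $d:\mathbb R\to(0,\infty)$ be piecewise constant and equal to $1$ outside a bounded interval. Put $\tau(s)=\int_0^sd$ and $\phi_r(s)=\tau^{-1}(\tau(s)-r)$. For $z\in L^2(\mathbb R)$, the unique $H^1$ solution of $\dot h=d\,(z-h)$ is

$$Fz(s)=\int_0^\infty e^{-r}z(\phi_r(s))\,dr.\tag{3}$$

This follows by changing to the variable $\tau$. Thus $Fz$ is an average of increasing reparameterizations of $z$.

Write $\|\cdot\|_2$ for the $L^2(\mathbb R)$ norm, and define

$$q_a(f)=\frac1a\|f(\cdot+a)-f\|_2^2,\qquad[f]^2=\frac1{2\pi}\int|\xi|\,|\hat f(\xi)|^2d\xi=\frac1\pi\int_0^\infty q_a(f)\frac{da}a.$$

The last equality uses $\int_0^\infty|e^{\mathrm i\xi a}-1|^2a^{-2}da=\pi|\xi|$. For $f,g\in H^1$, Plancherel's theorem gives

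$$q_a(f)\le\min\{a\|\dot f\|_2^2,\;4\|f\|_2^2/a\},\qquad\Bigl|\int\dot fg\Bigr|\le[f][g].\tag{4}$$

Also, $q_a(f)$ is the average over $x\in[0,a)$ of the sum of squared increments of $f$ along the grid $x+a\mathbb Z$.

**Lemma A.1** (Gain of one channel). *Suppose $1\le d\le\rho$, $z\in H^1$ and $h=Fz$. Then*

$$\|z-h\|_2^2\le[z][h],\qquad[h]\le\Lambda_\rho[z].$$

*Proof.* Put $\gamma=\frac2\pi\ln\rho$. Since $\int h\dot h=0$,

$$Q:=\int d\,(z-h)^2=\int z\dot h\le[z][h],\qquad\|z-h\|_2^2\le Q,\qquad\|\dot h\|_2^2\le\rho Q.\tag{5}$$

This proves the first claim.

*Step 1: one scale.* We show that

$$q_a(h)\le(2\gamma+4)[z]^2\qquad(0<a\le1).\tag{6}$$

Let $I_j$ be the half-open cells of a grid of spacing $a$. Let $g=\sum_jc_j\mathbf 1_{I_j}$ be a finite sum with $\sum c_j^2=1$. An increasing sequence of points enters and leaves each cell at most once, so the squared increments of $g$ along it sum to at most $4$. Hence $q_b(g\circ\psi)\le4$ for every $b>0$ and every increasing bijection $\psi$.

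Define $v=\int_0^\infty e^{-r}g\circ\phi_{-r}\,dr$. Then $\dot v=d\,(v-g)$, and $q_b(v)\le4$ by convexity. Apply Plancherel's theorem in the variable $\tau$, using

$$\frac{\xi^2}{1+\xi^2}=\frac12\int_0^\infty e^{-r}|e^{\mathrm i\xi r}-1|^2dr.$$

This yields

$$\int d\,(v-g)^2=\frac12\int_0^\infty re^{-r}q_r(g\circ\tau^{-1})\,dr\le2.$$

Therefore $\|\dot v\|_2^2\le2\rho$ and $\|v\|_2^2\le(\sqrt a+\sqrt2)^2\le6$. By (4),

$$[v]^2\le\frac1\pi\int_0^\infty\min\Bigl\{2\rho b,\,4,\,\frac{24}b\Bigr\}\frac{db}b=\frac4\pi\bigl(2+\ln(3\rho)\bigr)\le2\gamma+4.\tag{7}$$

Integration by parts gives

$$\int g\dot h=\int\Bigl(v-\frac{\dot v}d\Bigr)\dot h=-\int\dot v\Bigl(h+\frac{\dot h}d\Bigr)=-\int\dot vz\le[v][z].$$

The left side is the inner product of $(c_j)$ with the increments of $h$ along the grid. Take the supremum over $(c_j)$, square, and average over the grid offset to obtain (6).

*Step 2: all scales.* Split the integral for $[h]^2$ at $a=1/\rho$ and $a=1$.

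- By (4) and (5), the range $a<1/\rho$ contributes at most $Q/\pi$.
- By (6), the middle range contributes at most $(\gamma^2+2\gamma)[z]^2$.
- For $a>1$, we have $q_a(h)\le2q_a(z)+2q_a(z-h)\le2q_a(z)+8Q/a$. This range contributes at most $2[z]^2+8Q/\pi$.

Since $9/\pi<3$, we obtain

$$[h]^2\le3[z][h]+(\gamma^2+2\gamma+2)[z]^2.$$

For $x\ge\gamma+4$ we have $x^2-3x\ge\gamma^2+5\gamma+4>\gamma^2+2\gamma+2$. Hence $[h]\le(\gamma+4)[z]$. $\square$

**Lemma A.2** (Initial and final values). *Suppose $1\le d\le\rho$. The function $b=e^{-|\tau|}$ satisfies $\|b\|_2\le1$ and $[b]^2\le\Lambda_\rho$. For $z\in H^1$ and every $t$,*

$$|Fz(t)|\le\sqrt{\Lambda_\rho}\,[z]+\|z\|_2.$$

*Proof.* Changing variables gives $\|b\|_2^2\le1$ and $\|\dot b\|_2^2\le\rho$. The function $b$ has values in $[0,1]$ and total variation $2$, so $q_a(b)\le\min\{\rho a,2,4/a\}$. This is at most half the minimum in (7), so $[b]^2\le\gamma+2\le\Lambda_\rho$.

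Now let $v(s)=e^{\tau(s)-\tau(t)}$ for $s\le t$ and $v(s)=e^{t-s}$ for $s>t$. This is a translate of such a function $b$ for another admissible clock. Moreover,

$$Fz(t)=\int\dot vz+\int_t^\infty e^{t-s}z(s)\,ds.$$

Apply (4) and Cauchy–Schwarz. $\square$

**Proof of Theorem 3.3(i).** Rescale time so that $\Delta_{\min}=1$. Write $\varepsilon=\|S\|$, and note that $\varepsilon<\frac14$. For vector functions put $[h]^2=\sum_i[h_i]^2$. The Fourier formula gives $[Sh]\le\varepsilon[h]$.

Consider an unforced trajectory on $[0,L]$ with $\|h_0\|=1$. Set $\Delta=I$ outside $[0,L]$. Continue the trajectory after $L$, where it decays exponentially, and set $h(s)=e^sh_0$ for $s<0$. Then $h\in H^1$.

Put $x=(I-S/2)h_0$, $f_i=x_ie^{-|\tau_i|}$ and $p=h-f$, where $\tau_i$ is the clock of channel $i$. Direct differentiation on both half-lines gives $\dot p=\Delta(Sh-p)$. Thus $p_i=F_i(Sh)_i$, where $F_i$ is the operator (3) for that clock.

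Lemma A.1 gives $[p]\le\theta[h]$, and Lemma A.2 gives $[f]\le\sqrt{\Lambda_\rho}\|x\|$. Consequently,

$$[h]\le\frac{\sqrt{\Lambda_\rho}\|x\|}{1-\theta},\qquad\|p-Sh\|_2^2\le[Sh][p]\le\frac{\theta^2\|x\|^2}{(1-\theta)^2}.$$

Let $R=\frac3{2(1-\theta)}$. Since $\|x\|\le\frac98$, we have $\|x\|/(1-\theta)\le\frac34R$. The identity $h-Sh=f+(p-Sh)$ gives

$$(1-\varepsilon)\|h\|_2\le\frac{\|x\|}{1-\theta},$$

so $\|h\|_2\le R$. By Lemma A.2,

$$\|h(t)\|\le\|x\|+\varepsilon\sqrt{\Lambda_\rho}[h]+\varepsilon\|h\|_2\le\frac{\|x\|}{1-\theta}+\frac R4\le R.$$

Both $L$ and the starting time were arbitrary. Hence every unforced trajectory of the original schedule satisfies

$$\sup_{t\ge s}\|h(t)\|\le R\|h(s)\|,\qquad W(s):=\int_s^\infty\|h\|^2\le R^2\|h(s)\|^2.$$

We finish with the argument of Datko (1972). Since $W\le-R^2\dot W$, we have $W(s)\le R^2e^{-s/R^2}\|h_0\|^2$. For $t\ge R^2$, average the inequality $\|h(t)\|^2\le R^2\|h(s)\|^2$ over $s\in[t-R^2,t]$ to get

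$$\|h(t)\|^2\le W(t-R^2)\le eR^2e^{-t/R^2}\|h_0\|^2.$$

For $t<R^2$, the final bound follows from $\|h(t)\|\le R\|h_0\|$. As $\sqrt eR\le3/(1-\theta)$ and $2R^2\le5/(1-\theta)^2$, this is the stated bound on $\Phi$. Integrating it against $\|\Delta w\|\le\rho\Delta_{\min}$ gives the bound on $\Gamma$. $\square$

## B. Proof of Theorem 3.3(ii)

Let $H_{ii}=0$ and $H_{ij}=1/\bigl(n\sin(\pi(i-j)/n)\bigr)$ for $i\ne j$. This matrix is skew-symmetric, with positive entries below the diagonal. Its norm bound is classical (Montgomery & Vaughan, 1974).

**Lemma B.1.** *We have $\|H\|\le1$. All rows of $H$ have the same absolute sum $\nu_n$, and $\nu_n\ge\frac2\pi\ln(n/2)$.*

*Proof.* For $1\le m\le n$, let $\zeta=e^{\mathrm i\pi(2m-1)/n}$. The expression $\zeta^{-k}\csc(\pi k/n)$ has period $n$ in $k$. The $n$ orthogonal vectors $(\zeta^j)_j$ are therefore eigenvectors. The eigenvalues are imaginary, with moduli

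$$\frac1n\Bigl|\sum_{k=1}^{n-1}\frac{\sin((2m-1)\pi k/n)}{\sin(\pi k/n)}\Bigr|=\frac1n\Bigl|\sum_{k=1}^{n-1}\sum_{|r|<m}e^{2\pi\mathrm irk/n}\Bigr|=\frac{|n-2m+1|}n<1.$$

Each absolute row sum equals $\frac1n\sum_{k=1}^{n-1}\csc(\pi k/n)$. Since $\sin x\le x$, this is at least $\frac2\pi\sum_{1\le k<n/2}\frac1k\ge\frac2\pi\ln(n/2)$. $\square$

Set

$$S=\frac{1+4\eta}{\nu_n}H,\qquad g=1+\eta,\qquad a=\frac\eta{10n},\qquad b=\ln\frac3\eta.$$

A *sweep* consists of $n$ tokens. In its $i$-th token, coordinate $i$ is *active* and has a step in $[a,b]$. The other coordinates are *passive* and have step $a$.

**Lemma B.2.** *Start from $h=\mathbf 1$ with no forcing. The active steps can be chosen so that, for every $r\ge1$, the $i$-th token of sweep $r$ ends with $h_i=(-g)^r$.*

*Proof.* During sweep $r$, use $x=h/(-g)^{r-1}$. At token $i$, the last assigned value of $x_j$ is $-g$ for $j<i$ and $1$ for $j\ge i$. We maintain the following invariant: after $\sigma$ units of passive time, a coordinate is within $9a\sigma$ of its last assigned value. Since $\sigma\le n$, this deviation is at most $0.9\eta$. Renormalizing between sweeps only reduces it.

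Fix any active step in $[a,b]$. As long as all passive deviations are at most $\eta$, the passive coordinates have modulus in $[1-\eta,\frac32]$. Their signs are opposite to those of the corresponding entries in row $i$ of $S$. Hence

$$-3\le(Sx)_i\le-(1+4\eta)(1-\eta)\le-(1+2\eta).$$

The active coordinate is an average of its initial value and these targets, so $|x_i|\le3$. Each passive coordinate then has speed at most $a(\frac32+2\cdot3)\le9a$. By continuity, the deviations never reach $\eta$, and the invariant holds throughout the token.

With active step $a$, the token ends with $x_i\ge1-\eta-6a>0$. With active step $b$, it ends with

$$x_i\le-(1+2\eta)+(2+3\eta)e^{-b}<-g.$$

Some intermediate step therefore gives exactly $-g$. $\square$

**Proof of Theorem 3.3(ii).** Use inputs $u=(v,\chi)\in\mathbb R^n\times\mathbb R$ and the gate

$$\Delta_i(u)=\tfrac a2+\bigl(2b-\tfrac a2\bigr)\operatorname{sigmoid}(\beta_1v_i+\beta_0).$$

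Choose $\beta_0,\beta_1$ so that $v_i=0$ gives step $a$ and $v_i=1$ gives step $b$. The range of the gate has ratio $4b/a$, as stated. Every token in Lemma B.2 is realized by some $v\in[0,1]e_i$.

Since $A$ is Hurwitz, $\int_0^ae^{sA}ds$ is invertible. Choose a unit vector $w_*$ that it maps to $c_{n,\eta}\mathbf 1$ with $c_{n,\eta}>0$, and set $Bu=\chi w_*$.

Compare the first tokens $(0,\delta)$ and $(0,0)$, each followed by the sweeps of Lemma B.2 with $\chi=0$. The second trajectory is zero. In the first, the last coordinate has modulus $c_{n,\eta}g^r\delta$ at time $1+rn$. Lemma B.1 gives the bound on $\|S\|$. $\square$

## C. Proof of Theorem 4.1

A *path* is a right-continuous function of bounded variation on $[s_0,L]$, extended by zero before $s_0$. Its variation includes the initial jump. Define

$$\omega_m(f)=\sup_{a_1\le b_1\le\dots\le a_m\le b_m\le L}\ \sum_{j=1}^m\|f(b_j)-f(a_j)\|,\qquad N(f)^2=\sum_{m\ge1}\frac{\omega_m(f)^2}{m^2}.$$

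Each $\omega_m$ is a norm, and $\omega_m\le\omega_{m+1}\le\omega_{2m}\le2\omega_m$. Also $\sup_s\|f(s)\|\le N(f)\le2\operatorname{Var}(f)$. For paths in $\mathbb R^n$, put

$$\Omega_m(f)^2=\sum_i\omega_m(f_i)^2,\qquad N_\oplus(f)^2=\sum_iN(f_i)^2=\sum_m\frac{\Omega_m(f)^2}{m^2}.$$

Increasing reparameterizations do not increase $\omega_m$. By (3), every positive clock therefore satisfies

$$N(Fz)\le N(z).\tag{8}$$

**Lemma C.1** (Mixing channels). *There is a universal $C_0$ such that $N_\oplus(Sf)\le C_0\ln(2n)\|S\|N_\oplus(f)$ for all $n\times n$ matrices $S$ and all paths $f$.*

*Proof.* Clearly $N(Sf)\le\|S\|N(f)$. It suffices to show that $N$ and $N_\oplus$ agree within a factor $C\sqrt{\ln(2n)}$. Here and below, $C$ denotes universal constants.

*Bounding $N$ by $N_\oplus$.* Fix $m$ intervals, and arrange the absolute increments of the coordinates in an $n\times m$ array. The $r$-th largest entry of row $i$ is at most $\omega_r(f_i)/r$. Separate the $p=\lfloor m/n\rfloor$ largest entries of each row from the others. Cauchy–Schwarz gives, with $\Omega_0=0$,

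$$\omega_m(f)\le\sqrt n\,\Omega_p(f)+\sqrt m\Bigl(\sum_{p<r\le m}\frac{\Omega_r(f)^2}{r^2}\Bigr)^{1/2}.$$

Divide by $m$ and take the $\ell_2$ norm over $m$. Each $p\ge1$ occurs for $n$ values of $m$, all at least $pn$, so the first term contributes at most $N_\oplus(f)$. The second contributes at most $\sqrt{1+\ln n}\,N_\oplus(f)$, since $\sum_{r\le m<rn}1/m\le1+\ln n$.

*Bounding $N_\oplus$ by $N$.* Assume $f\ne0$. Approximate $f$ by a step path $g_m$ that starts at zero and is reset to $f$ at the infimum of the times when the error exceeds $2\omega_m(f)/m$. By right-continuity, each reset records an increment at least that large. Hence there are fewer than $m$ resets. In particular $g_1=0$, and $g_m\to f$ uniformly.

Write $f=\sum_{l\ge0}\psi_l$, where $\psi_l=g_{2^{l+1}}-g_{2^l}$, and put $a_l=2^{-l/2}\omega_{2^l}(f)$. Monotonicity of $\omega_m$ gives $\sum_la_l^2\le2N(f)^2$. The path $\psi_l$ has at most $3\cdot2^l$ nonzero pieces, with values of norm at most $4a_l2^{-l/2}$.

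Suppose a scalar step path has absolute values $v_1\ge v_2\ge\cdots$ on its pieces. Then $\omega_m\le2(v_1+\dots+v_m)$. Indeed, after discarding intervals contained in one piece, each piece holds at most two endpoints. Combining this with Cauchy–Schwarz, the bound on the values, and Hardy's inequality $\sum_m(\frac1m\sum_{r\le m}v_r)^2\le4\sum_rv_r^2$, respectively, gives

$$\Omega_m(\psi_l)\le Ca_l2^{l/2},\qquad\Omega_m(\psi_l)\le Cm\sqrt n\,a_l2^{-l/2},\qquad N_\oplus(\psi_l)\le Ca_l.$$

Split $\Omega_m(f)\le\sum_l\Omega_m(\psi_l)$ into the ranges $2^l\le m$, $2^l>nm$ and $m<2^l\le nm$. For the first two, use the first two estimates, expand the square and sum over $m$:

$$\sum_m\frac1{m^2}\Bigl(\sum_{2^l\le m}a_l2^{l/2}\Bigr)^2+\sum_mn\Bigl(\sum_{2^l>nm}a_l2^{-l/2}\Bigr)^2\le3\sum_{l,l'}a_la_{l'}2^{-|l-l'|/2}\le C\sum_la_l^2.$$

The third range contains at most $1+\log_2n$ indices. By Cauchy–Schwarz, its weighted square sum is at most $(1+\log_2n)\sum_lN_\oplus(\psi_l)^2$. Altogether, $N_\oplus(f)^2\le C\ln(2n)N(f)^2$. $\square$

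**Proof of the upper bound.** Choose $c$ so that the hypothesis implies $\varepsilon\le\frac1{20}$ and $C_0\varepsilon\ln(2n)\le\frac1{16}$. Put $m=\lfloor1/(400\varepsilon^2)\rfloor$, so that $m\ge1/(800\varepsilon^2)$ and $\varepsilon\sqrt m\le\frac1{20}$. Write $G_j=\Gamma^*(j,\varepsilon)$ for $j\le n$.

Take a $j$-dimensional trajectory from zero on a finite interval, and stop it at a time $L$ where its norm attains its maximum $G$. Every target $(Sh+w)_i$ has modulus at most $\beta=1+\varepsilon G$, and hence so does every $h_i$. If $j\le m$, this gives $G\le\sqrt j\,\beta$, and therefore $G_j\le2\sqrt j$.

Suppose $j>m$. Let $s_i$ be the earliest time in $[0,L]$ with $\tau_i(L)-\tau_i(s_i)\le2$. Let $I$ index the $m$ smallest $s_i$, let $J$ be its complement, and set $s_0=\max_{i\in I}s_i$. On $[s_0,L]$, each clock in $I$ advances by at most $2$. If $s_0>0$, each clock in $J$ advances by at least $2$. If $s_0=0$, then $h(s_0)=0$.

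On this interval write $h_J=p+q$, where $p$ solves the subsystem with coupling $S_{JJ}$, forcing $w_J$ and $p(s_0)=0$. Then $\|p(L)\|\le G_{j-m}$. The path $f=(h_I,q)$ satisfies

$$\dot q=\Delta_J\bigl((Sf)_J-q\bigr),\qquad q(s_0)=h_J(s_0).$$

For $i\in I$, we have $\operatorname{Var}(f_i)\le\beta+2\cdot2\beta=5\beta$. For $i\in J$, the free response $e^{-(\tau_i(s)-\tau_i(s_0))}h_i(s_0)$ has variation at most $2|h_i(s_0)|$. By (8) and Lemma C.1,

$$N_\oplus(f)\le10\sqrt m\,\beta+4G+\tfrac1{16}N_\oplus(f),\qquad\|q(L)\|\le e^{-2}G+\tfrac1{16}N_\oplus(f).$$

Adding the bounds on $p(L)$, $q(L)$ and $h_I(L)$ gives

$$G\le G_{j-m}+\bigl(e^{-2}+\tfrac4{15}\bigr)G+\tfrac53\sqrt m\,(1+\varepsilon G)\le G_{j-m}+\tfrac12G+2\sqrt m.$$

Thus $G_j+4\sqrt m\le2(G_{j-m}+4\sqrt m)$. For $n>m$, iteration yields

$$G_n\le6\sqrt m\,2^{n/m}\le6\sqrt n\,2^{800\varepsilon^2n}.$$

The case $n\le m$ was settled above. $\square$

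**Proof of the lower bound.** To *relax* a set $J$, let the steps outside $J$ tend to zero and then let a common step on $J$ tend to infinity. The limiting token fixes the other coordinates and replaces $h_J$ by the solution of $h_J=(Sh+w)_J$. Any finite sequence of relaxations can be approximated arbitrarily well by tokens with positive steps.

Let $m$ now be the least power of two with $m\ge16/\varepsilon^2$, so that $m<32/\varepsilon^2$. If $n<m$, take $S=0$ and relax each coordinate $i$ in turn with forcing $e_i$. This gives gain at least $\sqrt n$, which suffices.

Otherwise, form $\lfloor n/m\rfloor$ groups $h^{(1)},h^{(2)},\dots$ of $m$ coordinates, leaving any others uncoupled. Let $U$ be an orthogonal Hadamard matrix, with entries $\pm m^{-1/2}$, and set

$$(Sh)^{(l)}=\tfrac\varepsilon2\bigl(Uh^{(l-1)}+U^\top h^{(l+1)}\bigr),$$

where missing groups are zero. This matrix is symmetric and has norm at most $\varepsilon$. Put $R_l=(\varepsilon\sqrt m/2)^{l-1}\ge2^{l-1}$.

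We claim that, for every $\sigma\in\{\pm1\}^m$, the system truncated to $l$ groups can be driven from zero to a state with $h^{(l)}=R_l\sigma$. For $l=1$, relax each coordinate $i$ with forcing $\sigma_ie_i$.

For $l>1$, write the coordinates of group $l$ one at a time. Suppose this group currently equals $x$, with $x_i=0$. Relax all lower groups together with zero forcing. Their unique equilibrium is

$$\bar h^{(j)}=c_jU^{j-l}x,$$

where the scalars $c_j$ solve $c_0=0$, $c_l=1$ and $c_j=\frac\varepsilon2(c_{j-1}+c_{j+1})$ for $0<j<l$. In particular, $(U\bar h^{(l-1)})_i=c_{l-1}x_i=0$.

While group $l$ is frozen, the deviation from $\bar h$ obeys the system truncated to $l-1$ groups. By induction, its last group can be driven to $R_{l-1}\sigma_i\sqrt m\,U^\top e_i$. Relaxing coordinate $i$ of group $l$ with zero forcing then sets it to $\frac\varepsilon2\sqrt m\,R_{l-1}\sigma_i=R_l\sigma_i$. This proves the claim.

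Finally, put $r=n/m\ge1$. Since $r\le2^r$ and $r>\varepsilon^2n/32$,

$$\Gamma^*(n,\varepsilon)\ge\sqrt m\,2^{\lfloor r\rfloor-1}\ge\tfrac14\sqrt{n/r}\;2^r\ge\tfrac14\sqrt n\;2^{\varepsilon^2n/64}.\qquad\square$$
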